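# How Faithful Must a Decoding Model Be? A √N Threshold for Heterogeneous Populations with Private Gaussian Noise

Claude

*Autonomous unpublished manuscript*

This study asks how closely a decoding model must match the noise of a neural population for maximum likelihood decoding to lose nothing. We consider $N$ neurons that encode a scalar stimulus with additive noise. Their smooth tuning curves have a random heterogeneous part, which identifies the stimulus and is independent of both the noise and its model. Each neuron has private gaussian noise, which the model includes. The remaining noise has bounded mean power and may have correlations of any range and order. We prove that the log-likelihood is always asymptotically quadratic, and that an unfaithful model is asymptotically as accurate as the true noise law whenever their Kullback-Leibler divergence is $o(\sqrt N)$. No decoder is locally more accurate, provided the population carries only $o(N)$ information without its heterogeneity. The order $\sqrt N$ is sharp: with any larger order of divergence, the asymptotic variance can be inflated by any prescribed factor. For gaussian or stationary noise, the tolerance rises to $o(N)$, which is again sharp.

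## 1 Introduction

A decoder of population activity cannot be expected to know the joint law of the noise. Wu, Nakahara, and Amari (2001) therefore distinguished maximum likelihood inference with the faithful model (FMLI) from that with an unfaithful model (UMLI). For gaussian noise with uniform or limited-range correlation, they showed that FMLI is asymptotically efficient and that neglecting the correlation is asymptotically harmless. They noted that their limit theorems are unavailable for general correlations, and they left higher-order correlations open.

Two questions remain behind these examples. When is maximum likelihood efficient, if nothing is assumed about the correlations? And how much must the decoder know about them?

Later work made both questions more pressing. In a homogeneous array, long-range correlation makes the information saturate, and FMLI can fail to be efficient (Yoon & Sompolinsky, 1999; Wu, Amari, & Nakahara, 2002). Heterogeneous tuning restores the growth of information with $N$, but the decoder must take account of the correlation to benefit (Shamir & Sompolinsky, 2006; Ecker, Berens, Tolias, & Bethge, 2011). Those results concern gaussian noise. Hendler, Segev, and Shamir (2026) studied the related problem of imprecise linear readout weights. Nirenberg and Latham (2003) and Oizumi, Ishii, Ishibashi, Hosoya, and Okada (2010) measured the cost of an unfaithful model in information-theoretic terms. Rahnama Rad and Paninski (2011) obtained gaussian limits for populations with finite total information. In statistics, efficient estimation without knowledge of the noise law is classical for independent or autoregressive errors (Bickel, 1982; Kreiss, 1987).

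We answer both questions for heterogeneous populations with additive noise that has a private gaussian component. Apart from a bound on its mean power, the rest of the noise is arbitrary, as long as it is independent of the heterogeneity. In this setting, maximum likelihood with the true noise law is always efficient. UMLI is equivalent to it if the model is within $o(\sqrt N)$ nats of the truth, and no larger order of divergence suffices in general. Such a model can be almost perfectly distinguishable from the truth on a single trial. To our knowledge, neither the general efficiency theorem nor the threshold was known.

The proofs combine two ideas with known ancestors. The first is that random projections are nearly gaussian (Diaconis & Freedman, 1984). We apply it to the posterior of the noise. The concentration this needs is usually obtained after averaging over a perturbation of the channel (e.g., Barbier, 2019), whereas we prove it at every noise level. The second is Verdú's (2010) formula, which expresses divergence as an integral of excess estimation error over noise levels. We prove an inequality that controls the excess error at a single level.

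In section 2.1, the models are introduced. In section 2.2, we derive the decoding errors of FMLI and UMLI. In section 3, we give models that match FMLI and show that the thresholds are sharp. Section 4 discusses the scope of the results. The appendix excludes distant maxima of the likelihood.

## 2 Population Decoding with Arbitrary Shared Noise

### 2.1 The Encoding Model and the Unfaithful Model

The stimulus $x$ is an interior point of a compact interval $\mathcal X$. The response is

$$r=g(x)+\eta+Z\in\mathbb R^N, \tag{2.1}$$

where $g$, $\eta$, and $Z$ are independent.

- $Z$ is the private noise. Units are chosen so that it has the standard gaussian density $\gamma$.
- $\eta$ has law $\rho_x$. It contains the mean tuning curves and all shared variability.
- $g=(g_1,\dots,g_N)$ is the heterogeneous part of the tuning curves. It is drawn once and is known to the decoder.

All these objects may depend on $N$. We assume the following, with constants $B,\kappa>0$ independent of $N$.

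**A1.** The $g_i$ are independent $C^2$ functions on $\mathcal X$, with $Eg_i(y)=0$ and $|g_i'|,|g_i''|\le B$.

**A2.** With probability tending to one, $|g(y)-g(x)|^2\ge\kappa N(y-x)^2$ for all $y\in\mathcal X$.

**A3.** $E|\eta|^2\le B^2N$.

Write $x_h=x+h/\sqrt N$. For comparison with all other decoders, we also use

**A4.** For each $h$, the total variation distance between $\rho_{x_h}*\gamma$ and $\rho_x*\gamma$ tends to zero.

A4 holds if the Fisher information of $\eta+Z$ is $o(N)$, uniformly near $x$.

Two examples show the scope. Let $\phi$ be smooth, periodic, and nonconstant, with least period longer than $\mathcal X$.

1. The tuning curves are $\phi(y-c_i)$, with independent uniform preferred stimuli $c_i$. Their mean is constant, so A4 holds for any stimulus-independent noise.
2. The tuning curves are $a_i\phi(y-c_i)$, with equally spaced $c_i$ and bounded, nondegenerate i.i.d. gains of mean one. Here $g_i(y)=(a_i-1)\phi(y-c_i)$, and the noise may depend on the preferred stimuli in any way. A4 holds if stimulus-independent noise has an independent gaussian component that makes the information of the homogeneous array saturate.

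In both examples, A2 follows from the uniform law of large numbers for the difference quotients of $g_i$.

Put $Y=\eta+Z$, whose density is $q=\rho_x*\gamma$. A decoding model is a density $p=\nu*\gamma$, where $\nu$ is any law on $\mathbb R^N$ chosen without reference to $g$. The UMLI estimate is a measurable global maximizer,

$$\hat x_p\in\arg\max_{y\in\mathcal X}\ p(r-g(y)). \tag{2.2}$$

If $\rho_x$ does not depend on $x$, then $\hat x_q$ is FMLI. The unfaithfulness of the model is measured by

$$K=D(q\|p)=E\ln\frac{q(Y)}{p(Y)}.$$

Probabilities refer to $g$, $\eta$, and $Z$ jointly, and $E_g$ averages over $g$ alone. We write $\|\cdot\|$ for the Frobenius norm, $\Phi$ for the standard normal distribution function, and $C,c$ for positive constants independent of $N$.

Under $\tilde P$, the noise is generated by the decoding model: $Y=\eta'+Z'$, with $\eta'\sim\nu$, $Z'\sim\gamma$, and $g$ independent. Let $\langle\cdot\rangle_p$ be the posterior average under $\tilde P$ given $Y$ and $g$. Let $m_p(Y)$ and $\Gamma_p(Y)$ be the posterior mean and covariance of $Z'$. Direct calculation and Jensen's inequality give $m_p=-\nabla\ln p$, $\nabla m_p=I-\Gamma_p$, and

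$$\frac{p(Y-d)}{p(Y)}=\left\langle e^{d\cdot Z'-|d|^2/2}\right\rangle_p\ge e^{d\cdot m_p-|d|^2/2}. \tag{2.3}$$

When $p=q$, we drop the subscripts and primes. Thus $m=E[Z|Y]$.

### 2.2 The Decoding Errors of FMLI and UMLI

Let $v_i=Eg_i'(x)^2$ and $v=N^{-1}\sum_iv_i$. By A1 and A2, $\kappa/2\le v\le B^2$ for large $N$. Define

$$S=\frac{g'(x)\cdot m}{\sqrt N},\qquad Q=\frac1N\sum_iv_im_i^2. \tag{2.4}$$

We call a decoder $\hat x$ *efficient* if

$$\sqrt N(\hat x-x)=S/Q+o_P(1). \tag{2.5}$$

Part c of the following theorem justifies the name.

**Theorem 1.** *Assume A1 to A3.*

*(a) Both $Q$ and $1/Q$ are bounded in probability. The conditional distribution function of $S/\sqrt Q$ tends to $\Phi$ in probability, whether we condition on $Y$ or on $g$.*

*(b) The estimate $\hat x_q$ is efficient.*

*(c) Assume also A4. Fix $0<2w<R$, and put $\Pi_N=E[2\Phi(w\sqrt Q)-1]$. Every decoder $T$, including one that knows all the laws $\rho_y$, satisfies*

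$$\frac1{2R}\int_{-R}^RP_{x_h}\left(\sqrt N|T-x_h|\le w\right)dh\le\Pi_N+\frac{2w}R+o(1).$$

*For an efficient decoder, the integrand equals $\Pi_N+o(1)$ at every $h$.*

For stimulus-independent $\rho$, the Fisher information averaged over $g$ is $N\,EQ$. If $Q$ concentrates, the asymptotic variance in equation 2.5 is therefore the Cramér-Rao bound. Otherwise, $NQ$ is the information available on the particular trial.

Let $J(t)$ be the trace of the Fisher information matrix for translations of $Y_t=\eta+\sqrt t\,Z$. It is nonincreasing in $t$, and $J(1)=E|m|^2$. We call the noise *stable* if

$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \frac{J(1)-J(1+\delta)}N=0.$$

**Theorem 2.** *Assume A1 to A3. UMLI is efficient, and hence $\hat x_p-\hat x_q=o_P(N^{-1/2})$, if either*

*(i) $K=o(\sqrt N)$, or*

*(ii) $K=o(N)$ and the noise is stable.*

#### 2.2.1 Two Inequalities for the Noise

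The lemmas in this section hold for every law of $\eta$ with finite second moment.

**Lemma 1.** *We have $E\|\Gamma\|^2\le5N^{3/2}$. For $0<\delta\le(2N)^{-1/2}$, we have $J(1)-J(1+\delta)\le11\delta N^{3/2}$.*

*Proof.* Put $e=Z-m(Y)$. Then $E|e|^4\le16E|Z|^4\le48N^2$. For fixed $\eta$, the Jacobian of $e$ with respect to $Z$ is $\Gamma$. Gaussian integration by parts gives

$$E\left[(|Z|^2-N)|e|^2\right]=2E[Z^{\mathsf T}\Gamma e]=2E\|\Gamma\|^2.$$

The last step uses $Z=m+e$, $\langle e\rangle=0$, and $\langle ee^{\mathsf T}\rangle=\Gamma$. All terms are integrable because $\|\Gamma\|\le\langle|Z|^2\rangle$. By the Cauchy-Schwarz inequality, the left side is at most $\sqrt{2N}\sqrt{48}\,N$. This proves the first bound.

Let $\mathcal E(t)=E|\eta-E[\eta|Y_t]|^2$, so that $J(t)=N/t-\mathcal E(t)/t^2$. Then

$$J(1)-J(1+\delta)\le N\delta+\mathcal E(1+\delta)-\mathcal E(1).$$

Use at $t=1+\delta$ the estimator of $\eta$ that is optimal at $t=1$. This gives $\mathcal E(1+\delta)\le E[W(Z)|e|^2]$, where $W$ is the density of $\mathcal N(0,(1+\delta)I)$ divided by $\gamma$. We have $EW=1$ and

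$$\operatorname{Var}W=(1-\delta^2)^{-N/2}-1\le2N\delta^2.$$

Hence $\mathcal E(1+\delta)-\mathcal E(1)\le\sqrt{96}\,\delta N^{3/2}$. ∎

The effect of the model on decoding will be controlled by $F=E|m_p(Y)-m(Y)|^2$.

**Lemma 2.** *For every decoding model and every $0<\delta\le1$,*

$$F\le J(1)-J(1+\delta)+\frac{7K}\delta+N\delta. \tag{2.6}$$

*In particular, $F\le19N^{3/4}\sqrt K$ whenever $K\le\sqrt N/2$.*

*Proof.* We may assume $K<\infty$. Draw $Y$ from $q$, and then draw $Z'$ from the posterior of the decoding model. This joint law has divergence $K$ from $\tilde P$, under which $|Z'|^2$ is chi-squared. The variational inequality for divergence gives, for $0<s\le1/4$,

$$s\left(E\langle|Z'|^2\rangle_p-N\right)\le K+\ln\tilde Ee^{s(|Z'|^2-N)}\le K+2Ns^2. \tag{2.7}$$

In particular, $|m_p|^2$ and $\operatorname{tr}\Gamma_p$ are integrable. Integration by parts gives

$$E[m\cdot m_p]=E[Z\cdot m_p]=N-E\operatorname{tr}\Gamma_p=N-E\langle|Z'|^2\rangle_p+E|m_p|^2.$$

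Taking $s=\delta/4$ in equation 2.7, we obtain

$$E|m_p|^2-E[m\cdot m_p]\le4K/\delta+N\delta/2. \tag{2.8}$$

Next let $u=\sqrt{1+\delta}-1$, which lies in $[\delta/3,\delta/2]$. Then $Y_{1+\delta}=Y+uZ$. Write $H$ for differential entropy. Equation 2.3 with $d=-uZ$ gives

$$E\ln p(Y_{1+\delta})\ge-H(Y)-K-uE[m\cdot m_p]-u^2N/2.$$

De Bruijn's identity states that $dH(Y_t)/dt=J(t)/2$ (Stam, 1959; Barron, 1986). Since divergence is nonnegative and $J$ is nonincreasing,

$$E\ln p(Y_{1+\delta})\le-H(Y_{1+\delta})\le-H(Y)-\delta J(1+\delta)/2.$$

Comparing the two bounds and dividing by $u$ gives

$$E[m\cdot m_p]\ge J(1+\delta)-3K/\delta-N\delta/4. \tag{2.9}$$

Now $F=(J(1)-E[m\cdot m_p])+(E|m_p|^2-E[m\cdot m_p])$, so equations 2.8 and 2.9 prove equation 2.6. For the last claim, take $\delta=K^{1/2}N^{-3/4}$ and use lemma 1. The case $K=0$ is trivial. ∎

#### 2.2.2 The Likelihood near the True Stimulus

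*Proof of theorem 1a.* We have $EQ\le B^2$. By A3, $\sum_iv_iY_iZ_i=Nv+O(\sqrt N)$ in $L^2$. Conditioning on $Y$ gives the same estimate for $\sum_iv_iY_im_i$. The Cauchy-Schwarz inequality then yields

$$Q\ge\frac{(v+o_P(1))^2}{B^2|Y|^2/N},$$

so $1/Q$ is bounded in probability.

Given $Y$, the variable $S$ is a sum of independent centered terms with total variance $Q$. Since $\sum_i|m_i|^3=O_P(N)$, Lyapunov's theorem applies.

To condition on $g$, take a second independent trial $Y^*$ with the same $g$. Given $(Y,Y^*)$, the covariance of $S$ and $S^*$ is $N^{-1}\sum_iv_im_im_i^*$. Its second moment is at most $B^4\|Emm^{\mathsf T}\|^2/N^2\le B^4/N$, because $Emm^{\mathsf T}\preceq I$. Thus $S/\sqrt Q$ and $S^*/\sqrt{Q^*}$ are asymptotically independent standard normals. It follows that $P(S/\sqrt Q\le z\mid g)$ has mean tending to $\Phi(z)$ and variance tending to zero. ∎

Define

$$\Delta_h=g(x_h)-g(x),\qquad\ell_p(h)=\ln\frac{p(Y-\Delta_h)}{p(Y)},$$

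$$L_h=e^{\ell_q(h)},\qquad\Lambda_h=e^{hS-h^2Q/2}.$$

We have $|\Delta_h|\le B|h|$, and $Z$ is independent of $g$. Equation 2.3 and Jensen's inequality therefore bound all positive and negative moments of $L_h$, uniformly for $|h|\le R$. In the same way, $U=g'(x)\cdot Z/\sqrt N$ and $S=\langle U\rangle$ have bounded exponential moments of every order. Hence all positive moments of $\Lambda_h$ are bounded too.

**Lemma 3.** *Assume A1 to A3. For each $h$, $E|L_h-\Lambda_h|\to0$. If $F=o(N)$, then for each $R$,*

$$\sup_{|h|\le R}\left|\ell_p(h)-hS+h^2Q/2\right|=o_P(1). \tag{2.10}$$

*Proof.* We have $|\Delta_h-hg'(x)/\sqrt N|\le Bh^2/(2\sqrt N)$ and $|\Delta_h|^2=h^2v+o_P(1)$. Put $A=U-S=g'(x)\cdot e/\sqrt N$. Equation 2.3 and uniform integrability give

$$E\left|L_h-e^{hS-h^2v/2}\langle e^{hA}\rangle\right|\to0. \tag{2.11}$$

Let $e^{(1)},e^{(2)}$ be independent posterior copies of the vector $e$, and put $V=v-Q$. By lemma 1,

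$$\Big\langle\Big(\sum_iv_ie_i^{(1)}e_i^{(2)}\Big)^2\Big\rangle\le B^4\|\Gamma\|^2=O_P(N^{3/2}),$$

$$\Big\langle\Big(\sum_iv_im_ie_i\Big)^2\Big\rangle\le B^4|m|^2\|\Gamma\|=O_P(N^{7/4}).$$

Also $e_i^2=Z_i^2-m_i^2-2m_ie_i$. Consequently,

$$\frac1N\sum_iv_ie_i^{(j)}e_i^{(k)}=V\delta_{jk}+o_P(1).$$

For any vector $b$ independent of $g$ with $\sum_i|b_i|^3=O_P(N)$, Taylor expansion gives

$$\ln E_ge^{g'(x)\cdot b/\sqrt N}=\frac1{2N}\sum_iv_ib_i^2+o_P(1).$$

Apply this with $b=he^{(1)}$ and with $b=h(e^{(1)}+e^{(2)})$. Since $V\le B^2$,

$$E_g\left[e^{h(A^{(1)}+A^{(2)})}-2e^{hA^{(1)}}e^{h^2V/2}+e^{h^2V}\right]=o_P(1).$$

This variable is bounded in $L^2$, so its expectation tends to zero. That expectation equals $E(\langle e^{hA}\rangle-e^{h^2V/2})^2$. Together with equation 2.11 and the Cauchy-Schwarz inequality, this proves the first claim.

For the second claim, note that

$$\ell_p'(h)=g'(x_h)\cdot m_p(Y-\Delta_h)/\sqrt N.$$

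For any $G\ge0$, a change of variables gives $E[L_hG(g,Y-\Delta_h)^2]=E[G(g,Y)^2]$. Hence, for $|h|\le R$,

$$EG(g,Y-\Delta_h)\le\left(EG(g,Y)^2\right)^{1/2}\left(EL_h^{-1}\right)^{1/2}\le C\left(EG(g,Y)^2\right)^{1/2}.$$

We use this bound twice.

First take $G=(g'(x_h)\cdot m)^2/N$, for which $EG^2\le3B^4$. Then $E\int_{-R}^R\ell_q'(h)^2dh\le C$, so $\ell_q$ is equicontinuous in probability. Its pointwise expansion, which follows from the first claim, is therefore uniform on $[-R,R]$.

Next take $G=|g'(x_h)\cdot(m_p-m)|/\sqrt N$. Since $g$ is centered and independent of $Y$, we have $EG^2\le B^2F/N$. Integrating over $h$ gives

$$E\sup_{|h|\le R}|\ell_p(h)-\ell_q(h)|\le C\sqrt{F/N}.$$

This proves equation 2.10. ∎

Lemma 3 establishes local asymptotic mixed normality, in the sense of Jeganathan (1982), with no mixing condition on the noise.

#### 2.2.3 Efficiency and Optimality

A local expansion does not rule out a higher maximum elsewhere. The following lemma is proved in the appendix.

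**Lemma 4.** *Assume A1 to A3. If $K=o(N)$, then $\sqrt N(\hat x_p-x)=O_P(1)$.*

*Proof of theorems 2 and 1b.* In either case of theorem 2, lemma 2 gives $F=o(N)$. In case ii, let $N\to\infty$ and then $\delta\downarrow0$ in equation 2.6.

Put $\hat h_p=\sqrt N(\hat x_p-x)$ and $\hat h=S/Q$. Both are bounded in probability. When both lie in $[-R,R]$, the inequality $\ell_p(\hat h_p)\ge\ell_p(\hat h)$ shows that $Q(\hat h_p-\hat h)^2/2$ is at most twice the supremum in equation 2.10. Thus $\hat h_p-\hat h=o_P(1)$. Theorem 1b is the case $K=0$. ∎

*Proof of theorem 1c.* By A4 and lemma 3, any event determined by $(g,r)$ has probability $E[1_{\rm event}\Lambda_h]+o(1)$ at stimulus $x_h$. The error is uniform over events and is bounded for $|h|\le R$.

By theorem 1a, every subsequence has a further subsequence along which $(S/\sqrt Q,Q)$ converges in law to an independent pair whose first member is standard normal. Completing the square and using uniform integrability gives

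$$E\left[1\{|\hat h-h|\le w\}\Lambda_h\right]=\Pi_N+o(1). \tag{2.12}$$

The limiting law gives no mass to the boundary of this event, so the claim for efficient decoders follows.

For a general decoder, put $t=\sqrt N(T-x)$. As a function of $h$, $\Lambda_h$ is a gaussian curve centered at $\hat h$. Its integral over $[t-w,t+w]\cap[-R,R]$ is largest when $t$ is the point of $[-R+w,R-w]$ nearest to $\hat h$. For this choice, $|h|<R-2w$ and $|t-h|\le w$ force $t=\hat h$. The integral is thus at most

$$\int_{-R}^R1\{|\hat h-h|\le w\}\Lambda_h\,dh+\int_{R-2w\le|h|\le R}\Lambda_h\,dh.$$

Take expectations, use equation 2.12 and $E\Lambda_h\to1$, and divide by $2R$. ∎

## 3 Performance Comparison

### 3.1 Unfaithful Models That Lose Nothing

Assumptions A1 to A3 remain in force.

**A list of candidate laws.** Suppose the decoder knows only that the noise is one of $e^{o(\sqrt N)}$ specified laws of the form $\rho*\gamma$. Let $p$ be their average. Then $K$ is at most the logarithm of their number, so UMLI is efficient for each of them. Being told which law holds, which takes $o(\sqrt N)$ bits, is asymptotically worthless.

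**Nonconstant mean tuning.** Let $\eta=\mu(x)+\eta_0$, where $|\mu_i'|\le B$ and the law of $\eta_0$ does not depend on $x$. Let $p_0$ be a model for $\eta_0+Z$, with divergence $K_0\le N$. Define $p$ as the average of $p_0(\cdot-\mu(y))$ over a grid of spacing $1/N$ in $\mathcal X$.

Keep only the grid point nearest to $x$, and apply equation 2.3 with $|d|\le B/\sqrt N$. Equation 2.7 gives $E|m_{p_0}|^2=O(N)$. Hence $K\le K_0+O(\log N)$ at every $x$. One model therefore serves for all stimuli in the second example of section 2.1.

**Gaussian noise.** If $\eta$ is gaussian with covariance $\Sigma$, then $J(t)=\operatorname{tr}(\Sigma+tI)^{-1}$. Thus $J(1)-J(1+\delta)\le N\delta$, and the noise is stable.

**Stationary noise.** Let $\eta$ consist of the first $N$ terms of a fixed stationary sequence with finite variance, and write $J_N$ for $J$. We have

$$J_N(t)=t^{-1}\sum_iE\left(E[Z_i|Y_t]\right)^2.$$

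Conditioning on fewer coordinates decreases each term, so $J_N$ is superadditive in $N$ (compare Carlen, 1991). Hence $J_N(1)/N$ converges to some $j\le1$. For every $k$,

$$\limsup_N\frac{J_N(1)-J_N(1+\delta)}N\le j-\frac{J_k(1+\delta)}k.$$

Let $\delta\downarrow0$, using lemma 1 in dimension $k$, and then let $k\to\infty$. This shows that the noise is stable.

Now let $p$ retain the true law within consecutive blocks of length $k_N$ and neglect all dependence between blocks. Then $K$ is the sum of the block entropies minus the total entropy. Since the entropy per coordinate converges, $K=o(N)$ whenever $k_N\to\infty$. Blocks that grow arbitrarily slowly thus give efficiency, whatever the range or order of the correlation.

### 3.2 The Thresholds Are Sharp

In this section, $\mathcal X=[-1,1]$ and $g_i(y)=\epsilon_iy$, where the $\epsilon_i$ are independent fair signs. The noise does not depend on the stimulus. Fix $s>0$, and let $p_0=\mathcal N(0,(1+s)I)$. UMLI with $p_0$ is the correlation-neglecting decoder of Wu et al. (2001). Its error is $\epsilon\cdot Y/N$, apart from truncation at the ends of $\mathcal X$.

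First, $o(N)$ cannot be improved in theorem 2(ii). Let $\eta$ be centered gaussian with covariance $s\,2^{-|i-j|}$, and let $\mathbf A$ be the covariance of $Y$. This noise is stationary, and $K\le Ns/2$. The asymptotic variances of $\sqrt N$ times the error are $1+s$ for UMLI and $\lim N/\operatorname{tr}\mathbf A^{-1}$ for FMLI. The latter is strictly smaller, because the spectral density is not constant. Since $s$ is arbitrary, no bound $K\le cN$ suffices.

For general noise, failure begins much earlier, and no other decoder can avoid it.

**Theorem 3.** *Let $s>0$ and $K_N/\sqrt N\to\infty$. For large $N$, there is a family of at most $e^{K_N}$ laws $\rho$, satisfying A3 with a common constant, with the following properties.*

*(a) Every member has $D(\rho*\gamma\|p_0)\le K_N$.*

*(b) Along every sequence of members,*

$$\sqrt N(\hat x_q-x)\Rightarrow\mathcal N(0,1),\qquad\sqrt N(\hat x_{p_0}-x)\Rightarrow\mathcal N(0,1+s).$$

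*(c) Fix $0<2w<R$. For any decoder that is not told the member, the probability that $\sqrt N|T-x_h|\le w$, averaged over the family and over $|h|\le R$, is at most*

$$2\Phi\left(w/\sqrt{1+s}\right)-1+2w/R+o(1).$$

*Proof.* We use the random coding argument of Shannon (1957) and the covering argument of Hayashi (2006). Decreasing $K_N$ if necessary, assume $K_N=o(N)$. Choose $b$ with $\sqrt N\ll b\ll K_N$, and put $I_0=(N/2)\ln(1+s)$.

Let $\rho$ be uniform on a codebook of $n=\lceil e^{I_0-b}\rceil$ patterns, drawn independently from $\mathcal N(0,sI)$. Averaged over codebooks, the variable

$$\iota=\ln\frac{\gamma(Y-\eta)}{p_0(Y)}$$

has mean $I_0$ and variance $Ns/(1+s)\le N$. For any pattern $\eta^*$ other than the one that generated $Y$, the ratio $\gamma(Y-\eta^*)/p_0(Y)$ has conditional mean one. Jensen's inequality therefore gives

$$E\,D(q\|p_0)\le E\ln(1+e^\iota/n)\le\ln2+b+\sqrt N=o(K_N).$$

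The pattern nearest to $Y$ is wrong only if $\iota\le I_0-b/2$, or if another pattern has ratio above $e^{I_0-b/2}$. By the Chebyshev and Markov inequalities, the mean error probability is at most $4N/b^2+e^{-b/2}=o(1)$.

Markov's inequality now gives a sequence $\varepsilon_N\to0$ such that, with probability tending to one, a codebook is *good* in the following sense:

- its divergence from $p_0$ is at most $K_N$;
- its error probability is at most $\varepsilon_N$;
- $E\big||\eta|^2/N-s\big|\le\varepsilon_N$ and $E\sum_i\eta_i^4\le N^{3/2}$.

For a good codebook, let $\hat Z$ be $Y$ minus the nearest pattern. Then $|\hat Z|\le|Z|$, so

$$E|Z-m|^2\le E|Z-\hat Z|^2\le4E\left[|Z|^2;\text{error}\right]=o(N).$$

Thus $Q\to1$ in probability, and theorem 1 gives the limit for FMLI. Also $|Y|^2/N\to1+s$ in probability and $\sum_iY_i^4=o_P(N^2)$. Lyapunov's theorem, applied given $Y$, gives the limit for UMLI.

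Finally, draw $\lceil e^{2b}\rceil$ independent codebooks, and let $\bar q$ be their average density. It involves $n'\ge e^{I_0+b}$ independent patterns. Split each ratio $\gamma(\cdot-\eta^*)/p_0$ according to whether it exceeds $e^\tau$, where $\tau=I_0+b/2$. Bound the upper part by its mean and the lower part by its variance. This gives

$$E\int|\bar q-p_0|\le2P(\iota>\tau)+\sqrt{e^\tau/n'}=o(1).$$

Fix a realization in which this distance and the fraction of bad codebooks are both $o(1)$, and discard the bad ones. The remaining family satisfies a and b, and its average is within $o(1)$ of $p_0$ in total variation. Part c follows from theorem 1c applied to the noise $p_0$, for which $Q\to1/(1+s)$. ∎

## 4 Conclusions and Discussions

For heterogeneous populations satisfying A1 to A3, maximum likelihood with the true noise law is efficient under every correlation structure. The heterogeneity supplies the central limit theorem, and the private noise keeps the likelihood close to a parabola. An unfaithful model inherits this efficiency if its divergence is $o(\sqrt N)$, or $o(N)$ for stable noise. Under A4, no decoder is locally better.

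The two thresholds arise because shared noise can be removed when the decoder recognizes its pattern. If the number of patterns lies just within the resolving power of the population, slightly more than $\sqrt N$ nats decide whether recognition is possible. Stability excludes such abrupt transitions. Theorem 3 also shows that neglecting correlation can be arbitrarily costly even when the divergence per neuron vanishes.

Independence from the heterogeneity is essential. If the model could depend on $g$, shifting its mean by a unit vector along $g'(x)$ would, in white noise, cost only half a nat and bias the estimate by one standard error. Likewise, the differential correlations of Moreno-Bote et al. (2014) are aligned with the actual tuning slopes and are outside equation 2.1. When they arise from jitter of the stimulus before encoding, our results apply conditionally to the jittered stimulus.

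The results concern limiting distributions, not mean squared error. They do not cover Poisson spiking or exactly homogeneous arrays, and they do not determine the loss when $K$ is exactly of order $\sqrt N$. A version for spike counts driven by arbitrary shared gains is the natural next problem.

## Appendix: Exclusion of Distant Maxima

We prove lemma 4. As in Ibragimov and Has'minskii (1981), we bound the supremum of the likelihood ratio. Here the bound must come from the randomness of $g$, since the model is wrong.

Fix $M$. By A3, $P(|Y|^2>MN)\le(B^2+1)/M$. It suffices to show that

$$\lim_{R\to\infty}\limsup_NP\Big(|Y|^2\le MN,\ \sup_{|h|\ge R}e^{\ell_p(h)}\ge1\Big)=0,$$

where $h$ is always restricted by $x_h\in\mathcal X$. Constants may depend on $M$.

**Step 1: Transfer from the decoding model.** For any nonnegative function $G$ of $(g,Y,Z')$,

$$\tilde EG\le e^{-cN}\quad\Longrightarrow\quad\langle G\rangle_p=o_P(1). \tag{A.1}$$

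Indeed, $E[\langle G\rangle_p\,p(Y)/q(Y)]=\tilde EG$, so $\langle G\rangle_p\le e^{-cN/2}q(Y)/p(Y)$ with probability tending to one. Moreover, $E(\ln(q/p))^+\le K+1=o(N)$, so $q(Y)/p(Y)\le e^{cN/4}$ with probability tending to one.

**Step 2: The region $|h|\ge\delta\sqrt N$, for any fixed $\delta>0$.** Choose $O(N)$ stimuli $y_j$ in this region, so that each of its stimuli is within $1/N$ of one of them. Put $d_j=g(y_j)-g(x)$. Let $\mathcal G$ be the set of $(g,Y)$ satisfying

- the inequality in A2;
- $|Y|^2\le MN$;
- $d_j\cdot Y\le\kappa\delta^2N/2$ for all $j$.

By Hoeffding's inequality given $Y$, the probability that $|Y|^2\le MN$ and $\mathcal G$ fails tends to zero.

By equation 2.3, the supremum of $1_{\mathcal G}e^{\ell_p(h)}$ over the region is at most $\langle G\rangle_p$, where

$$G=1_{\mathcal G}\sum_je^{d_j\cdot Z'-|d_j|^2/2}\,e^{B|Z'-d_j|/\sqrt N}.$$

Under $\tilde P$, the first exponential shifts $Z'$ by $d_j$. The Cauchy-Schwarz inequality then gives

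$$\tilde EG\le C\sum_j\tilde P\left((g,Y+d_j)\in\mathcal G\right)^{1/2}.$$

The $j$th event implies $|Y|^2\le CN$ and $d_j\cdot Y\le-\kappa\delta^2N/2$. By Hoeffding's inequality, its probability is at most $e^{-cN}$. Equation A.1 now shows that the supremum is $o_P(1)$.

**Step 3: Typical posterior noise.** Put

$$\beta=\frac{\kappa^2}{8B^2(1+M)},\qquad\lambda=\frac\beta{3B^2},\qquad\alpha=\frac{\lambda\beta}{16}.$$

Since $\kappa\le B^2$, we have $\lambda\le1$ and, for large $N$, $8\alpha<v$. Let $t_i=\arctan Y_i$ and $a=Z'-\lambda t$. Call $(Y,Z')$ *typical* if

$$\sum_iv_ia_i^2\le N(v-8\alpha),\qquad|a|^2\le10N,\qquad\sum_ia_i^21\{|a_i|>L\}\le\frac{\alpha N}{B^2}. \tag{A.2}$$

We claim that, for a sufficiently large constant $L$ and some $c_1>0$,

$$\tilde P\left(|Y|^2\le MN,\ \text{not typical}\right)\le e^{-c_1N}. \tag{A.3}$$

The last two conditions in equation A.2 fail with exponentially small probability, by $|a_i|\le|Z_i'|+2$ and Chernoff's bound.

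For the first condition, the Cauchy-Schwarz inequality gives $\sum_iv_i/(1+Y_i^2)\ge2\beta N$ when $|Y|^2\le MN$. Given $\eta'$, the variables $Z_i't_i-1/(1+Y_i^2)$ are independent and bounded in absolute value by $2|Z_i'|+1$. They are centered, by integration by parts. Outside an exponentially small event, we therefore have

$$\sum_iv_iZ_i't_i\ge\beta N,\qquad\sum_iv_iZ_i'^2\le N(v+8\alpha).$$

Since $t_i^2\le3$,

$$\sum_iv_ia_i^2\le N(v+8\alpha-2\lambda\beta+3\lambda^2B^2)=N(v-8\alpha).$$

This proves equation A.3.

Now restrict to $|h|\le\delta\sqrt N$. On $|Y|^2\le MN$, the atypical part of the average in equation 2.3 is at most $\langle G\rangle_p$, uniformly in $h$, where

$$G=1\{|Y|^2\le MN,\ \text{not typical}\}\,e^{B\delta\sqrt N|Z'|}.$$

For $B\delta\le1/4$, we have $\tilde Ee^{2B\delta\sqrt N|Z'|}\le e^{3B\delta N}$. For small $\delta$, equation A.3 and the Cauchy-Schwarz inequality thus give $\tilde EG\le e^{-c_1N/4}$. By equation A.1, the atypical part is $o_P(1)$.

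**Step 4: The region $R\le|h|\le\delta\sqrt N$.** Take $R$ to be an integer. Since $g$ is centered and independent of the bounded vector $t$,

$$\sup_y|g'(y)\cdot t|\le|g'(x)\cdot t|+\int_{\mathcal X}|g''(y)\cdot t|\,dy=O_P(\sqrt N).$$

Also, $|\Delta_h|\ge|h|\,(|g'(x)|/\sqrt N-B\delta/2)$. For small $\delta$, it follows that

$$\lambda\Delta_h\cdot t\le\alpha h^2,\qquad|\Delta_h|^2\ge(v-\alpha)h^2$$

throughout the region, except on an event whose probability tends to zero as $N\to\infty$ and then $R\to\infty$. Outside that event,

$$\Delta_h\cdot Z'-|\Delta_h|^2/2\le\Delta_h\cdot a-(v-3\alpha)h^2/2. \tag{A.4}$$

Fix a typical $(Y,Z')$, and average over $g$. A centered variable $\xi$ with $|\xi|\le b$ satisfies both

$$\ln Ee^\xi\le e^bE\xi^2/2\qquad\text{and}\qquad\ln Ee^\xi\le b^2/2.$$

Put $\theta=1+\alpha/B^2\le2$ and $\xi=\theta a_i\Delta_{h,i}$. Use the first bound when $|a_i|\le L$ and the second otherwise. For $\delta\le1$, we have $E\Delta_{h,i}^2\le(h^2/N)(v_i+2B^2\delta)$. Equation A.2 then gives

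$$\ln E_ge^{\theta\Delta_h\cdot a}\le\frac{\theta^2h^2}2\left[e^{2LB\delta}(v-8\alpha+20B^2\delta)+\alpha\right]\le\frac{\theta^2h^2}2(v-6\alpha),$$

once $\delta$ is small enough. Fix such a $\delta$, and use the same value in step 2. Since $\theta(v-6\alpha)\le v-5\alpha$, the $L^\theta$ norm of $e^{\Delta_h\cdot a}$ is at most $e^{(v-5\alpha)h^2/2}$.

On the part of $[k,k+1]$ inside the region,

$$(\Delta_h-\Delta_k)\cdot a\le\int\frac{|g'(x_u)\cdot a|}{\sqrt N}\,du,$$

where the integral is over that part. By the Jensen and Hoeffding inequalities and $|a|^2\le10N$, the right side has bounded exponential moments of every order. Hölder's inequality therefore gives

$$E_g\sup_{k\le h\le k+1}\exp\left[\Delta_h\cdot a-(v-3\alpha)h^2/2\right]\le Ce^{-\alpha k^2},$$

with the supremum restricted to the region. The same bound holds for negative $h$.

The posterior of $Z'$ does not depend on $g$, so we may average this bound over typical $Z'$ and then over $Y$. By equation A.4, outside the exceptional event, the typical part of equation 2.3 is bounded throughout the region by a variable of mean at most $C\sum_{k\ge R}e^{-\alpha k^2}$. This tends to zero as $R\to\infty$. Markov's inequality, together with steps 2 and 3, completes the proof. ∎

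## References

Barbier, J. (2019). Concentration of the matrix-valued minimum mean-square error in optimal Bayesian inference. arXiv:1907.07103.

Barron, A. R. (1986). Entropy and the central limit theorem. *Annals of Probability, 14*, 336–342.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics, 10*, 647–671.

Carlen, E. A. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *Journal of Functional Analysis, 101*, 194–211.

Diaconis, P., & Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics, 12*, 793–815.

Ecker, A. S., Berens, P., Tolias, A. S., & Bethge, M. (2011). The effect of noise correlations in populations of diversely tuned neurons. *Journal of Neuroscience, 31*, 14272–14283.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory, 52*, 1562–1575.

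Hendler, O., Segev, R., & Shamir, M. (2026). Limits of optimal decoding under synaptic coarse-tuning. arXiv:2602.21758.

Ibragimov, I. A., & Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. New York: Springer-Verlag.

Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā A, 44*, 173–212.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Annals of Statistics, 15*, 112–133.

Moreno-Bote, R., Beck, J., Kanitscheider, I., Pitkow, X., Latham, P., & Pouget, A. (2014). Information-limiting correlations. *Nature Neuroscience, 17*, 1410–1417.

Nirenberg, S., & Latham, P. E. (2003). Decoding neuronal spike trains: How important are correlations? *Proceedings of the National Academy of Sciences USA, 100*, 7348–7353.

Oizumi, M., Ishii, T., Ishibashi, K., Hosoya, T., & Okada, M. (2010). Mismatched decoding in the brain. *Journal of Neuroscience, 30*, 4815–4826.

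Rahnama Rad, K., & Paninski, L. (2011). Information rates and optimal decoding in large neural populations. In *Advances in neural information processing systems 24*.

Shamir, M., & Sompolinsky, H. (2006). Implications of neuronal diversity on population coding. *Neural Computation, 18*, 1951–1986.

Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control, 1*, 6–25.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control, 2*, 101–112.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory, 56*, 3712–3720.

Wu, S., Amari, S., & Nakahara, H. (2002). Population coding and decoding in a neural field: A computational study. *Neural Computation, 14*, 999–1026.

Wu, S., Nakahara, H., & Amari, S. (2001). Population coding with correlation and an unfaithful model. *Neural Computation, 13*, 775–797.

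Yoon, H., & Sompolinsky, H. (1999). The effect of correlations on the Fisher information of population codes. In *Advances in neural information processing systems 11* (pp. 167–173). Cambridge, MA: MIT Press.
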